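\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,tikz}

\def\dimo{\noindent\mbox{\sc proof: }}
\def\eproof{\hspace*{\fill}$\Box$\vspace{10pt}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\piv}{piv}
\newtheorem{defin}{Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{corol}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}

\title{\sc Quota geometry of strategy-proof social choices on minimally rich domains of strict preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a society choose one of finitely many alternatives. Its members report strict rankings from a domain $D$ that is minimally rich: every alternative comes first in some ranking. With no other assumption on $D$, we show that every anonymous, unanimous, strategy-proof social choice function is a pairwise quota method up to a margin of $|D|^4$ votes, whatever the size of the society. The margin cannot be reduced to zero. Without anonymity, every sequence of unanimous, strategy-proof functions on $D$ in which the largest individual power tends to zero has a subsequence converging to a quota method, in probability and away from ties.

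We deduce a dichotomy for these domains. Either every unanimous, strategy-proof function gives some voter a power bounded away from zero, or anonymous, unanimous, strategy-proof functions exist for every society size coprime to a fixed integer. An algorithm decides which case occurs.
\end{abstract}

\bigskip
\noindent AMS Subject Classification: 91B14

\section{Introduction}

Let $V$ be a society of $n$ voters who must select one element of a set $A$ of $m\ge2$ alternatives. Each voter reports a strict ranking of $A$, taken from a {\it domain} $D$ of $d$ admissible rankings. A {\it social choice function} (scf) is a map $\phi:D^V\to A$. We assume only that $D$ is {\it minimally rich}, which means that each alternative is the top of at least one ranking in $D$. We ask what the anonymous, unanimous, strategy-proof scfs look like, and on which domains they exist.

For two alternatives these scfs are the quota majority methods \cite{M83}. Basile, Rao and Bhaskara Rao \cite{BRR} treat two alternatives with indifference. They draw an anonymous scf on the triangular grid of vote counts, where strategy-proofness becomes the comprehensiveness of the two winning regions. We apply their point of view to strict preferences over any number of alternatives. The winning regions are again comprehensive. We find that, apart from a layer of bounded thickness, they are also {\it convex}, and that they are bounded by pairwise quotas.

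Write $k_P(y,x)$ for the number of voters who prefer $y$ to $x$ at the profile $P$.

\begin{theo}\label{main}
Let $D$ be a minimally rich domain of $d$ strict rankings, and let $\phi$ be an anonymous, unanimous, strategy-proof scf for $n$ voters. There are quotas $q(y,x)\in\{1,\dots,n+1\}$, for $y\ne x$, such that for every profile $P$ and every alternative $x$:
\begin{itemize}
\item[(i)] if $\phi(P)=x$, then $k_P(y,x)<q(y,x)$ for every $y\ne x$;
\item[(ii)] if $\phi(P)\ne x$, then $k_P(y,x)\ge\max\{1,\ q(y,x)-d^4\}$ for some $y\ne x$.
\end{itemize}
\end{theo}

Thus, unless some positive count falls short of its quota by at most $d^4$ votes, {\it the social choice is the only alternative against which no rival reaches its quota}. The exceptional vote counts lie on a number of hyperplanes that is bounded independently of $n$, so they form a fraction $O(1/n)$ of the grid.

In a large society the quotas become population shares $\theta(y,x)$. We call a table of such shares {\it coherent} if, ties apart, it always leaves exactly one alternative $F_\theta(p)$ unbeaten at the distribution $p$ of preferences, and the resulting choice is strategy-proof (Definition \ref{table}). Figure 1 shows a coherent table on the Condorcet cycle $D=\{abc,bca,cab\}$. Here $\theta(b,a)=\theta(c,b)=\theta(a,c)=1/3$, and the other three quotas are $2/3$.
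$$
\begin{tikzpicture}[scale=1.4]
\draw[fill=gray!10] (0,0)--(1,0)--(1,1)--(0,2)--cycle;
\draw[fill=gray!30] (1,0)--(3,0)--(2,1)--(1,1)--cycle;
\draw[fill=gray!55] (0,2)--(1,1)--(2,1)--(0,3)--cycle;
\draw[<->] (0,3.3)--(0,0)--(3.4,0);
\node[right] at (3.4,0) {\footnotesize share of $bca$};
\node[left] at (0,3.3) {\footnotesize share of $cab$};
\node at (0.5,0.7) {$a$};
\node at (1.7,0.5) {$b$};
\node at (0.85,1.65) {$c$};
\node[below] at (1,0) {\scriptsize $1/3$};
\node[left] at (0,2) {\scriptsize $2/3$};
\node at (1.5,-0.6) {\scriptsize Figure 1};
\end{tikzpicture}
$$

In the limit, anonymity can be replaced by the absence of powerful voters. The {\it power} of a voter is a probability of being pivotal (Definition \ref{power}); for two alternatives it is the Shapley--Shubik index. We write $\pi(\phi)$ for the largest power of a voter.

\begin{theo}\label{limit}
Let $D$ be a minimally rich domain of strict rankings. Let $\phi_1,\phi_2,\dots$ be unanimous, strategy-proof scfs on $D$, for any numbers of voters, with $\pi(\phi_\ell)\to0$. There are a coherent table $\theta$ and a subsequence with the following property. For every distribution $p$ on $D$ that is not a tie of $\theta$, if preferences are drawn independently from $p$, then $\phi_\ell$ selects $F_\theta(p)$ with probability tending to $1$ along the subsequence.
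\end{theo}

This answers the existence question for large societies. An scf is {\it equitable} \cite{BHJTY} if it is invariant under a transitive group of permutations of the voters, which is much weaker than anonymity.

\begin{theo}\label{domains}
For a minimally rich domain $D$ of strict rankings, the following are equivalent.
\begin{enumerate}
\item For every $\varepsilon>0$, some society has a unanimous, strategy-proof scf with $\pi(\phi)<\varepsilon$.
\item Equitable, unanimous, strategy-proof scfs exist for infinitely many $n$.
\item For some integer $M\ge1$, anonymous, unanimous, strategy-proof scfs exist for every $n$ coprime to $M$.
\item $D$ has a coherent table.
\end{enumerate}
An algorithm decides whether these conditions hold and, if they do, finds a table and $M$. The same is true with ``efficient'' in place of ``unanimous'', if the entries of the table are required to be finite.
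\end{theo}

So a minimally rich domain without a coherent table obeys a theorem of Gibbard--Satterthwaite type: however large the society, every unanimous, strategy-proof scf has a voter of power at least $\varepsilon(D)>0$. Our proof does not give an explicit value of $\varepsilon(D)$.

\bigskip
{\bf Comparison with previous literature.} Exact representations are known for particular families of domains: single-peaked \cite{M80}, separable \cite{BSZ}, generalized single-peaked \cite{NP07} and single-crossing \cite{Sap}. On their own domains they say more than Theorem \ref{main}, which however needs no structure on the alternatives. The preprint \cite{RC} studies a representation of another kind on restricted domains, by sums of one-voter and two-outcome rules. Pairwise quotas also describe anonymous monotonic Arrovian welfare functions \cite{STV}, but there the pairwise form is imposed by the independence axiom. Here it is a conclusion.

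The characterization of domains that admit good scfs goes back to Kalai and Muller \cite{KM}; see the survey \cite{BBM}. Non-dictatorship is a weak demand, since it allows nearly dictatorial scfs \cite{ACS}. For anonymity, Nehring and Puppe \cite{NP10} solve the problem within generalized single-peaked domains. They find domains where only odd society sizes are possible, so the integer $M$ in Theorem \ref{domains} is needed. The characterizations in \cite{CSS,CM,CZ} concern scfs that depend only on the voters' tops, and they use richness conditions beyond minimal richness. We make neither assumption, at the price of speaking about large societies. We know of no earlier decidable criterion that covers all minimally rich domains. For promise constraint satisfaction, a close analogue of condition 2 is undecidable \cite[Theorem 1.2]{L}.

Besides the grid of \cite{BRR}, we borrow two ideas. Section \ref{region} uses exchange arguments in the style of polymatroid theory. The first step in the proof of Theorem \ref{limit} adapts G.~Kalai's result \cite{K} that small Shapley--Shubik power gives sharp thresholds for two alternatives, and it rests on Friedgut's junta theorem \cite{F}.

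\bigskip
Section \ref{basic} contains the definitions. Section \ref{region} studies the winning region of a single alternative and obtains Theorem \ref{main}. Section \ref{large} derives Theorem \ref{domains} from Theorem \ref{limit} and interprets positive tables as qualified majority voting on a graph. Section \ref{exact} shows that the margin, minimal richness and strictness are all needed in Theorem \ref{main}. The two longer proofs are in the Appendix.

\section{Basic notions, notation}\label{basic}

Voters are denoted by $i$, alternatives by $x,y,z$, and rankings, also called {\it types}, by $t,u,v$. We put $D(y,x)=\{u\in D: y\succ_u x\}$. By minimal richness, this is a nonempty proper subset of $D$ whenever $y\ne x$.

\begin{defin}
An scf $\phi$ is:
\begin{itemize}
\item[] {\bf anonymous}, if permuting the voters never changes its value;
\item[] {\bf unanimous}, if it selects $x$ whenever all voters rank $x$ first;
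\item[] {\bf efficient}, if no alternative is ever preferred by all voters to the selected one;
\item[] {\bf strategy-proof}, if $\phi(u,P_{-i})\succeq_u\phi(v,P_{-i})$ for all $i$, $P_{-i}$ and $u,v\in D$.
\end{itemize}
\end{defin}

For a vector $p$ indexed by types, we write $p(T)=\sum_{u\in T}p_u$ and $p(y,x)=p(D(y,x))$. The set of nonzero coordinates is $\supp p$, and the unit vectors are $e_u$. We use the grid and the simplex
$$G_n=\{p\in\mathbb N_0^D: p(D)=n\},\qquad \Delta=\{p\in\mathbb R_+^D:p(D)=1\}.$$
The face $\Delta_T$ consists of the $p\in\Delta$ with $\supp p\subseteq T$, and the open face $\Delta_T^\circ$ of those with $\supp p=T$. On the grid and on the simplex, we write
$$p\le_u p'\quad\mbox{when}\quad p'_v\le p_v\ \mbox{ for every } v\ne u.$$
In words, $p'$ arises from $p$ when some voters change to type $u$.

Let $k_P\in G_n$ count the voters of each type at $P$. The anonymous scfs are the maps $\phi(P)=f(k_P)$ with $f:G_n\to A$. We call $f$ {\bf monotone} if $p\le_u p'$ implies $f(p')\succeq_u f(p)$, for every $u$.

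\begin{prop}\label{mono}
An anonymous scf is strategy-proof if and only if the corresponding $f$ is monotone.
\end{prop}
\dimo Strategy-proofness is the case of monotonicity in which one voter changes to type $u$. The general case follows by changing voters one at a time. \eproof

\begin{defin}\label{table}
A {\bf table} $\theta$ assigns a quota $\theta(y,x)\in[0,1]\cup\{\infty\}$ to every pair $y\ne x$. At $p\in\Delta$, we say that $y$ {\bf blocks} $x$ if
$$p(y,x)>0\quad\mbox{and}\quad p(y,x)\ge\theta(y,x).$$
The point $p$ is a {\bf tie} if $0<p(y,x)=\theta(y,x)<1$ for some pair. The table is {\bf coherent} if:
\begin{itemize}
\item[(a)] at every $p$ that is not a tie, exactly one alternative $F_\theta(p)$ is unblocked;
\item[(b)] $F_\theta(p')\succeq_u F_\theta(p)$ whenever $p\le_u p'$ and neither point is a tie.
\end{itemize}
\end{defin}

Quota $0$ lets any positive share block, quota $1$ requires everybody, and quota $\infty$ means that $y$ never blocks $x$.

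\begin{defin}\label{power}
Let $T\subseteq D$ with $|T|\ge2$, and let $p\in\Delta_T$. Denote by $\piv_i^T(p)$ the probability that $u\mapsto\phi(u,P_{-i})$ is not constant on $T$, when the other voters' types are drawn independently from $p$. Let $\mu_T$ be the uniform probability measure on $\Delta_T$. The {\bf power} of voter $i$ is
$$\max_T\int\piv_i^T(p)\,d\mu_T(p),$$
and $\pi(\phi)$ is the largest of these numbers over all voters.
\end{defin}

For $m=2$ this is the probabilistic formula for the Shapley--Shubik index \cite{St}.

\section{The winning region of one alternative}\label{region}

In this section $f:G_n\to A$ is monotone, $x$ is in the range of $f$, and $t$ is a type with top $x$. Put $E=D\setminus\{t\}$. Omitting the coordinate $t$, we identify $G_n$ with
$$\{p\in\mathbb N_0^E:\ |p|\le n\},\qquad\mbox{where } |p|=p(E),$$
and we order this set coordinatewise. Lowering coordinates now means changing voters to type $t$. Hence the region $X=\{f=x\}$ is {\it comprehensive}: if $0\le p'\le p$ and $p\in X$, then $p'\in X$. In particular $0\in X$.

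We call a point of $G_n\setminus X$ {\bf losing}, and a minimal losing point {\bf critical}. Every losing point lies above a critical one. For $y\ne x$ and $T\subseteq E$, set
$$S_y=D(y,x)\subseteq E,\qquad \rho(T)=\max_{p\in X}p(T).$$
The function $\rho$ is nondecreasing and subadditive. By comprehensiveness, the maximum is attained at a point supported in $T$.

\begin{lemma}\label{exchange}
Let $r$ be critical and $y=f(r)$. Then $\supp r\subseteq S_y$. Moreover, if $v\in S_y$, every grid point obtained from $r$ by moving units from other coordinates to the coordinate $v$ is losing.
\end{lemma}
\dimo For $u\in\supp r$ we have $f(r-e_u)=x$, and $r$ arises from $r-e_u$ when one voter changes to type $u$. So $y\succeq_u x$, and $y\succ_u x$ because preferences are strict. Moving units to $v\in S_y$ gives an outcome $z\succeq_v y\succ_v x$. \eproof

The next lemma says that $X$ is nearly the set of integer points of the polytope defined by the inequalities $p(T)\le\rho(T)$.

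\begin{lemma}\label{convex}
If $r$ is critical and $|\supp r|=s$, there is a nonempty $T\subseteq\supp r$ with
$$r(T)+(s-1)|T|>\rho(T).$$
\end{lemma}
\dimo We use induction on $s$. If $s=1$, then $r=(\rho(\{u\})+1)e_u$ for some $u$, and the claim holds.

Let $s\ge2$ and $S=\supp r$. Suppose that $z=r$ satisfies
\begin{equation}\label{slack}
z(T)+(s-1)|T|\le\rho(T)\qquad\mbox{for all }T\subseteq S.
\end{equation}
Take $p^*\in X$ supported in $S$ with $|p^*|=\rho(S)$. By (\ref{slack}) for $T=S$, there is $w\in\mathbb Z^S$, possibly with negative entries, such that $w(S)=|r|$ and $w_u\le p^*_u-(s-1)$ for all $u\in S$. Then $w$ satisfies (\ref{slack}), and so does every point of the segment $[r,w]$.

There is a sequence $r=r^0,r^1,\dots,r^N=w$ in $\mathbb Z^S$ in which each step moves one unit between two coordinates, and each term is within distance $1$ of the segment in the maximum norm. To construct it, number the elements of $S$ and let $z$ travel from $r$ to $w$. Consider the partial sums $Z_j=z_1+\dots+z_j$, for $0\le j\le s$. Keep integers $R_j$ equal to $\lfloor Z_j\rfloor$, updating them one at a time when several jump together. At all times $Z_j-1\le R_j\le Z_j$, and $R_0$ and $R_s$ never change. The successive vectors $(R_j-R_{j-1})_{j=1}^s$ form the required sequence.

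It follows that $r^j(T)+(s-2)|T|\le\rho(T)$ for all $j$ and all $T\subseteq S$. By the induction hypothesis, {\it every critical point below some $r^j$ has support exactly $S$.}

We claim that every $r^j$ is critical. This is true of $r^0$. Suppose that $r^j$ is critical, hence of support $S$, and write $r^{j+1}=r^j-e_u+e_v$. By Lemma \ref{exchange}, $r^{j+1}$ is losing. Let $r'\le r^{j+1}$ be critical. Its support is $S$, so by the same lemma $r'-e_v+e_u$ is losing. This point lies below $r^j$ and therefore equals $r^j$. Thus $r'=r^{j+1}$, which proves the claim.

In particular $w$ is a losing point of the grid. This contradicts $w\le p^*\in X$. \eproof

Lemma \ref{convex} involves arbitrary sets of types. At the cost of a wider margin, the sets $S_y$ are enough.

\begin{theo}\label{cell}
Let $f:G_n\to A$ be monotone, and let $x$ be an alternative in its range that is the top of some type. For every $p$ with $f(p)\ne x$ there is $y\ne x$ such that
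$$p(S_y)\ge\max\{1,\ \rho(S_y)+1-d^4\}.$$
\end{theo}

We prove this in the Appendix. Theorem \ref{main} follows at once. A unanimous scf on a minimally rich domain has every $x$ in its range, so for each $x$ we may put $q(y,x)=\rho(S_y)+1$. Then (i) holds by the definition of $\rho$, and (ii) is Theorem \ref{cell}.

\section{Domains for large societies}\label{large}

We first bound the total power of the voters, by the usual Margulis--Russo differentiation.

\begin{lemma}\label{total}
For every strategy-proof scf and every $T\subseteq D$ with $|T|\ge2$,
$$\sum_{i\in V}\int\piv_i^T\,d\mu_T\le md^2.$$
\end{lemma}
\dimo Fix $t\in T$, and use $(p_u)_{u\in T\setminus\{t\}}$ as coordinates on $\Delta_T$. In these coordinates $\mu_T$ has density $(|T|-1)!$. Let $h(P)$ be the number of alternatives that $t$ ranks below $\phi(P)$, and let $H(p)$ be its expectation under independent sampling from $p$. By strategy-proofness,
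$$-\frac{\partial H}{\partial p_u}=\sum_i\mathbb E_p\big[h(t,P_{-i})-h(u,P_{-i})\big]\ge\sum_i\mathbb P_p\big[\phi(t,P_{-i})\ne\phi(u,P_{-i})\big].$$
The integral of the left side in the variable $p_u$ is at most $m-1$, and the other variables range over a set of volume $1/(|T|-2)!$. So its $\mu_T$-integral is at most $(m-1)(|T|-1)$. If $i$ is pivotal, then $\phi(t,P_{-i})\ne\phi(u,P_{-i})$ for some $u\in T\setminus\{t\}$. Summing over $u$ gives the result. \eproof

\noindent{\sc proof of theorem \ref{domains}:} Anonymous scfs are equitable, so 3 implies 2. For an equitable scf, $\piv_i^T$ does not depend on $i$, and Lemma \ref{total} gives $\pi(\phi)\le md^2/n$. So 2 implies 1. Theorem \ref{limit}, which is proved in the Appendix, shows that 1 implies 4.

Now fix the set of entries of $\theta$ that equal $\infty$; there are finitely many choices. Conditions (a) and (b) of Definition \ref{table} are then built from linear inequalities in $\theta,p,p'$ with integer coefficients, using Boolean connectives and quantifiers over $p,p'$. Fourier--Motzkin elimination removes the quantifiers. It describes the coherent tables as a finite union of solution sets of systems of weak and strict rational linear inequalities. We can therefore decide whether a coherent table exists and, if so, compute one whose finite entries are rational.

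Let $M$ be a common denominator of these entries, and let $n$ be coprime to $M$. No number in $(0,1)$ is a multiple of both $1/n$ and $1/M$, so $k_P/n$ is never a tie. The scf $\phi(P)=F_\theta(k_P/n)$ is anonymous. It is strategy-proof by (b) and Proposition \ref{mono}. It is unanimous because a common top is never blocked. Hence 4 implies 3.

Finally we consider efficiency. If all entries are finite, every Pareto dominated alternative is blocked, so the scf just defined is efficient. Conversely, suppose that the scfs of Theorem \ref{limit} are efficient. Then $p(y,F_\theta(p))<1$ for every $y\ne F_\theta(p)$ and every $p$ that is not a tie. Replacing each entry $\infty$ by $1$ therefore changes neither the ties nor $F_\theta$. \eproof

Zero quotas are vetoes. They are absent from the table of Theorem \ref{limit} if, for some $\delta>0$, every $\phi_\ell$ selects $x$ whenever a share $1-\delta$ of the voters rank $x$ first. Indeed, $x$ is then unblocked at some point of full support. Without vetoes, the social choice is a local Condorcet winner for qualified majorities.

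\begin{corol}\label{graph}
Let $D$ be a minimally rich domain of strict rankings, with a coherent table $\theta$ that has no zero entry. There is a graph on $A$, with numbers $c(y,x)=1-c(x,y)\in(0,1)$ for adjacent $x,y$, such that:
\begin{enumerate}
\item away from ties, $F_\theta(p)$ is the only $x$ with $p(y,x)<c(y,x)$ for all its neighbors $y$;
\item for each type and each $j\ge1$, its $j$ best alternatives induce a connected subgraph.
\end{enumerate}
Moreover, anonymous, unanimous, strategy-proof scfs exist on $D$ for every $n$.
\end{corol}
\dimo The set $C_x$ where $x$ is unblocked is defined by the inequalities $p(y,x)<\theta(y,x)$. It is nonempty, convex and open in $\Delta$. The ties are nowhere dense, so the sets $C_x$ are disjoint, and their closures are polytopes that cover $\Delta$. Join $x$ and $y$ when $\overline{C_x}\cap\overline{C_y}$ has codimension one in $\Delta$.

Such an intersection lies in a hyperplane $p(z,x)=\theta(z,x)$ that meets the interior of $\Delta$. Near a generic point of the intersection, $F_\theta$ equals $x$ on one side and $y$ on the other. We can cross from $x$ to $y$ by moving mass from any $u\notin D(z,x)$ to any $v\in D(z,x)$. By (b), $y\succ_v x$ and $x\succ_u y$. Hence $D(z,x)=D(y,x)$, and we put $c(y,x)=\theta(z,x)$. The same hyperplane, seen from $y$, gives $c(x,y)=1-c(y,x)$.

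Every facet of $\overline{C_x}$ that is not in the boundary of $\Delta$ arises in this way. So $\overline{C_x}$ is defined in $\Delta$ by the inequalities $p(y,x)\le c(y,x)$ for the neighbors $y$ of $x$. This gives 1. Taking $p=e_u$, we see that every alternative other than the top of $u$ has a neighbor that $u$ prefers. This gives 2.

For the last assertion, fix $n$ and a type $t$. For small $\eta>0$, none of the points $(1-\eta)k_P/n+\eta e_t$ is a tie. Applying $F_\theta$ to them defines an anonymous, strategy-proof scf. It is unanimous once $\eta$ is below every quota. \eproof

\section{Comparison with exact quota methods}\label{exact}

{\bf The margin cannot be zero, for any $n\ge2$.} Consider the following minimally rich domain on six alternatives. Each type is assigned a set of {\it accepted} alternatives.
$$
\begin{array}{c|c|l||c|c|l}
\mbox{type}&\mbox{ranking}&\mbox{accepts}&\mbox{type}&\mbox{ranking}&\mbox{accepts}\\ \hline
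t_1&x\,y\,a\,b\,w\,z&x&t_5&z\,y\,a\,x\,b\,w&y,a,x\\
t_2&y\,a\,b\,x\,w\,z&y,a,b,x&t_6&w\,y\,b\,x\,a\,z&y,b,x\\
t_3&a\,x\,y\,b\,w\,z&a,x&t_7&w\,a\,y\,x\,b\,z&a,x\\
t_4&b\,x\,y\,a\,w\,z&b,x&t_8&z\,b\,y\,x\,a\,w&b,x
\end{array}
$$
Select $z$ if at least two voters rank it first. Otherwise, select $w$ if at least two voters rank it first. Otherwise, select the first of $y,a,b,x$ that everybody accepts. This scf is anonymous and unanimous.

It is also strategy-proof. Every type ranks $z$ first or last, and ranks $w$ first or last among the remaining alternatives. So nobody gains by changing the result of the first two stages. At the third stage, a truthful voter of one of the types $t_1,\dots,t_6$ obtains her best alternative among those that all other voters accept. The same holds for $t_7$, unless the others all accept $y$ and do not all accept $a$. But then one of them has type $t_6$, and the third stage is not reached. The argument for $t_8$ is the same, with $b$ and $t_5$.

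The profile $(t_5,t_6,t_2,\dots,t_2)$ gives $y$, and $(t_7,t_8,t_2,\dots,t_2)$ gives $x$. At both profiles, the numbers of voters who prefer $y,a,b,z,w$ to $x$ are $n,n-1,n-1,1,1$. No system of quotas against $x$ can distinguish them.

\bigskip
{\bf One missing top can destroy convexity.} Take three binary issues and six types, whose peaks are the points of $\{0,1\}^3$ other than $000$ and $111$. Each type partially orders the outcomes, preferring a smaller set of disagreements with its peak, in the sense of inclusion. In each of these orders $000$ and $111$ are incomparable. We may therefore merge them into a single alternative $x$, and extend each order to a ranking of the seven resulting alternatives. For odd $n$, majority voting on each issue is anonymous, unanimous and strategy-proof. Only $x$ is not a top.

Perturb the uniform distributions on $\{100,010,001\}$ and on $\{011,101,110\}$ into distributions $p,p'$ of full support, so that strict majorities select $100$ at their midpoint. Near $p$ and near $p'$ the outcome is $x$. Each $D(y,x)$ contains the type with peak $y$ and omits the type with the opposite peak. Hence quotas satisfying (i) of Theorem \ref{main} exceed both $np(y,x)$ and $np'(y,x)$ by an amount proportional to $n$. Near the midpoint, (ii) fails for every fixed margin once $n$ is large.

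\bigskip
{\bf Indifference can destroy convexity.} Let $n+1=3j$, and take the anonymous, strategy-proof scf given by the $\{a,b\}$-list $(j,j,j)$ of \cite{BRR}. It selects $a$ exactly when at least $j$ voters prefer $a$ or fewer than $j$ prefer $b$. The counts $(0,j-1)$ and $(j,2j-1)$ give $a$, while their midpoint is at a distance proportional to $n$ from the region of $a$. Also, (i) forces $q(b,a)\ge2j$, whereas the counts $(0,j)$ give $b$. So no fixed margin works.

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{cell}}

We use the notation of Section \ref{region}. Since $|E|=d-1$, Lemma \ref{convex} gives, for each critical $r$, a nonempty $U\subseteq\supp r$ with
\begin{equation}\label{tight}
\rho(U)+1<r(U)+d^2.
\end{equation}

Let $p$ be losing. If $n\le d^4$, take a critical $r\le p$ and put $y=f(r)$. Lemma \ref{exchange} gives $p(S_y)\ge1$, which suffices because $\rho(S_y)\le n$. From now on let $n>d^4$, and put
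$$W=\{v\in E:\ \rho(\{v\})\ge d^3\}.$$

Suppose first that some $v\in\supp p$ is not in $W$. The point $r=(\rho(\{v\})+1)e_v$ belongs to the grid and is critical. Let $y=f(r)$. By Lemma \ref{exchange}, $v\in S_y$, and $|r|e_u$ is losing for each $u\in S_y$. Thus $\rho(\{u\})<d^3$ for each $u\in S_y$, and $\rho(S_y)<d^4$ by subadditivity. Since $p(S_y)\ge1$, we are done.

We may therefore assume that $\supp p\subseteq W$.

\medskip
{\it Step 1: we shrink the support.} Consider the losing points $a$ such that
\begin{equation}\label{family}
\supp a\subseteq\supp p,\qquad \sum_{u\in E}\max\{a_u-p_u,0\}\le\big(|W|-|\supp a|\big)d^3.
\end{equation}
This family contains $p$, and it contains every losing point below one of its members. Choose a critical member $a$ whose support $T$ has the least possible size. Removing one unit from $a$ gives a point of $X$, so
\begin{equation}\label{size}
|a|\le\rho(T)+1.
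\end{equation}
We claim that
\begin{equation}\label{gap}
a(U)+d^3\le\rho(U)\qquad\mbox{for every nonempty }U\subseteq W\mbox{ with }T\not\subseteq U.
\end{equation}
If $U\cap T$ is empty, this follows from the definition of $W$. Otherwise it is enough to prove the inequality for $U\cap T$, so we may assume that $U$ is a nonempty proper subset of $T$.

Suppose that the inequality fails. Choose $u\in U$ and let $j=\min\{d^3,\ |a|-a(U)\}$. Obtain $a'$ from $a$ by setting the coordinates outside $U$ to zero and adding $je_u$. Then $|a'|\le|a|$, so $a'$ is in the grid. If $j=d^3$, then $a'(U)>\rho(U)$, and $a'$ is losing. If $j=|a|-a(U)$, then $a'$ is losing by Lemma \ref{exchange}. In both cases $a'$ satisfies (\ref{family}) and has a smaller support than $a$. This contradiction proves (\ref{gap}).

\medskip
{\it Step 2: we spread a few voters over the other types.} Consider the losing points $r$ such that
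$$\supp r\subseteq W,\qquad |r|\le|a|,\qquad r_u\le\max\{a_u,d^2\}\ \mbox{ for all }u.$$
The point $a$ is one of them. Choose one that minimizes $\sum_u r_u^2$. It is critical. Let $y=f(r)$, and let $U\subseteq\supp r$ satisfy (\ref{tight}). Since $r(U)\le a(U)+(d-1)d^2$, we have
\begin{equation}\label{near}
\rho(U)+1<a(U)+d^3.
\end{equation}
By (\ref{gap}), $T\subseteq U$. Now (\ref{size}) and (\ref{tight}) give
$$|r|\le|a|\le\rho(U)+1<r(U)+d^2,$$
so $r_v<d^2$ for every $v\notin U$. On the other hand, $r(U)>\rho(U)-d^2\ge(d-1)d^2$, so $r_u>d^2$ for some $u\in U$.

Suppose that some $v\in S_y\cap W$ lies outside $U$. Then $r-e_u+e_v$ is losing by Lemma \ref{exchange}, it satisfies the three constraints, and it has a smaller sum of squares. This is impossible. Since also $U\subseteq\supp r\subseteq S_y\cap W$, we conclude that $U=S_y\cap W$.

\medskip
{\it Step 3: we return to $p$.} The nonempty set $T$ lies in both $S_y$ and $\supp p$, so $p(S_y)\ge1$. By (\ref{family}), $a(U)\le p(U)+(|W|-1)d^3$. Subadditivity and (\ref{near}) now give
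$$\rho(S_y)+1\le\rho(U)+1+|E\setminus W|\,d^3<p(U)+|E|\,d^3<p(S_y)+d^4.$$
\eproof

\subsection{Proof of Theorem \ref{limit}}

We use Friedgut's theorem \cite{F} in its form for finite product spaces \cite[Section 10.3]{OD}.

\medskip
\noindent{\bf Junta theorem.} {\it For all $\lambda,\varepsilon,I>0$ there is an integer $L$ with the following property. Let $p$ be a distribution on a finite set $T$ whose probabilities are all at least $\lambda$, and let $h:T^n\to\{0,1\}$. Suppose that, under independent sampling from $p$,
$$\sum_i\mathbb P_p\big[h(\cdot,P_{-i})\mbox{ is not constant}\big]\le I.$$
Then $h$ agrees with probability at least $1-\varepsilon$ with a $\{0,1\}$-valued function of at most $L$ coordinates.}

\medskip
An {\it upper set} of a type $u$ is the set of its $j$ best alternatives, for some $j\ge0$. Let $g_\ell(p,U)$ be the probability that $\phi_\ell$ selects an element of $U\subseteq A$ under independent sampling from $p$. If $p\le_u p'$, a sample from $p'$ can be obtained from a sample from $p$ by changing some voters to type $u$. Strategy-proofness therefore gives
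\begin{equation}\label{sd}
g_\ell(p,U)\le g_\ell(p',U)\qquad\mbox{if }p\le_u p'\mbox{ and }U\mbox{ is an upper set of }u.
\end{equation}
The same holds when the reports of some voters are held fixed.

\medskip
{\it Step 1: thresholds are sharp.} Let $|T|\ge2$ and $t\in T$. Let $p,p'\in\Delta_T^\circ$ satisfy $p'_u<p_u$ for all $u\in T\setminus\{t\}$, and let $U$ be an upper set of $t$. We claim that
\begin{equation}\label{sharp}
\min\{g_\ell(p,U),\ 1-g_\ell(p',U)\}\to0.
\end{equation}
Suppose instead that the minimum is at least $\delta>0$ for infinitely many $\ell$.

In the coordinates $u\in T\setminus\{t\}$, let $B_1,B,B_2$ be the products of the open upper, middle and lower thirds, respectively, of the intervals $(p'_u,p_u)$. Then
$$p\le_t p^1\le_t z\le_t p^2\le_t p'\qquad\mbox{for all }p^1\in B_1,\ z\in B,\ p^2\in B_2.$$
On these three boxes every type in $T$ has probability at least some fixed $\lambda\in(0,1)$.

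Take one of the indices $\ell$ above, and let $h$ be the indicator of the event $\phi_\ell\in U$, on profiles with types in $T$. By (\ref{sd}), the mean of $h$ lies in $[\delta,1-\delta]$ throughout the boxes. By Lemma \ref{total}, for $j=1,2$ there is $p^j\in B_j$ with $\sum_i\piv_i^T(p^j)\le md^2/\mu_T(B_j)$. Apply the junta theorem at both points with $\varepsilon=\delta/5$, and let $J$ be the union of the two sets of coordinates. Its size is at most a number $L'$ that does not depend on $\ell$. We obtain functions $h^1,h^2$ of the reports in $J$ with $\mathbb P_{p^j}[h\ne h^j]\le\delta/5$.

Under $p^1$, the event $h^1=1$ has probability at least $4\delta/5$. Given this event, $h=0$ has probability at most $1/4$. The same argument applies to the event $h^2=0$ under $p^2$. Hence there are reports $\alpha,\beta\in T^J$ with
$$\mathbb E_{p^1}\,h(\alpha,P_{-J})\ge\tfrac34,\qquad \mathbb E_{p^2}\,h(\beta,P_{-J})\le\tfrac14.$$
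By (\ref{sd}) with the reports in $J$ held fixed, both inequalities remain true under every $z\in B$.

Change $\alpha$ into $\beta$ one voter at a time. Under $z$, the probabilities that the successive changes alter $h$ add up to at least $1/2$. At each change, the reports of the other members of $J$ have probability at least $\lambda^{L'}$. Thus $\sum_{i\in J}\piv_i^T(z)\ge\lambda^{L'}/2$ for all $z\in B$. Integration gives
$$L'\,\pi(\phi_\ell)\ge\mu_T(B)\,\lambda^{L'}/2.$$
This contradicts $\pi(\phi_\ell)\to0$ and proves (\ref{sharp}).

\medskip
{\it Step 2: we pass to a limit.} Take a subsequence along which $g_\ell(p,U)$ converges for all rational $p\in\Delta$ and all $U$. By Tychonoff's theorem, this subsequence has a cluster point $g$ in the topology of pointwise convergence. Each $g(p,\cdot)$ is a probability distribution on $A$, and $g$ satisfies (\ref{sd}).

Let $\Omega$ be the set of $p$ at which $g(p,\cdot)$ is concentrated on one alternative, and call that alternative $F(p)$. By unanimity, $e_u\in\Omega$ and $F(e_u)$ is the top of $u$.

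Consider an open segment from a point $p\ne e_t$ to a vertex $e_t$. By (\ref{sharp}), for each upper set $U$ of $t$, at most one point of the segment has $0<g(\cdot,U)<1$. So {\it all but finitely many points of the segment belong to $\Omega$.} In particular, $\Omega$ is dense in every open face.

\medskip
{\it Step 3: we find the quotas below $1$.} Fix an alternative $x$ and a type $t$ with top $x$. Write $\gamma(p)=g(p,\{x\})$. By Step 2, for each $N$ there is $\eta_N\in(0,1/N)$ such that all the points
$$\iota_N(a)=(1-\eta_N)\,a/N+\eta_Ne_t,\qquad a\in G_N,$$
belong to $\Omega$. The map $\iota_N$ preserves every order $\le_u$. Hence $f_N=F\circ\iota_N$ is monotone, and $f_N(Ne_t)=x$. So Theorem \ref{cell} applies to $f_N$ and $x$.

Let $\rho_N$ be the corresponding function $\rho$. Along a subsequence of the integers $N$, we have $\rho_N(D(y,x))/N\to\tau_y\in[0,1]$ for every $y\ne x$. Define
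$$D_x=D\setminus\bigcup_{y:\,\tau_y=0}D(y,x),\qquad K=\{p\in\Delta_{D_x}:\ p(y,x)<\tau_y\mbox{ whenever }0<\tau_y<1\}.$$
Then $t\in D_x$, and $K$ is convex and open in $\Delta_{D_x}$. We claim that
\begin{align}
\gamma(p)&=0\quad\mbox{if }p(y,x)>\tau_y\mbox{ for some }y,\label{out}\\
\gamma(p)&=1\quad\mbox{if }p\in K\mbox{ and }p_t>0.\label{in}
\end{align}

For (\ref{out}), define $a\in G_N$ by $a_u=\lfloor Np_u\rfloor$ for $u\ne t$. For large $N$ in the subsequence, $a(y,x)>\rho_N(D(y,x))$, so $f_N(a)\ne x$. Now $p\le_t\iota_N(a)$, and $\{x\}$ is an upper set of $t$. So (\ref{sd}) gives $\gamma(p)=0$.

For (\ref{in}), put $a_u=\lceil Np_u/(1-\eta_N)\rceil$ for $u\ne t$. Because $p_t>0$, this defines a point $a\in G_N$ for large $N$. If $\tau_y=0$, then $a(y,x)=0$. If $\tau_y>0$, then $a(y,x)/N\to p(y,x)<\tau_y$; when $\tau_y=1$, this inequality follows from $p_t>0$. By Theorem \ref{cell}, $f_N(a)=x$ for large $N$ in the subsequence. Since $\iota_N(a)\le_t p$, we get $\gamma(p)=1$.

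\medskip
{\it Step 4: we find the quotas equal to $1$.} It remains to determine $\gamma$ at the points of $K$ where type $t$ is absent. We first show that
\begin{equation}\label{above}
1-\gamma(p)=g(p,\{y: y\succ_u x\})\qquad\mbox{for }p\in K\mbox{ and }u\in\supp p.
\end{equation}
For $u=t$ this is (\ref{in}). For $u\ne t$, move a little mass from $u$ to $t$. The resulting point $p'$ has $p'\le_u p$, and $\gamma(p')=1$ by (\ref{in}). By (\ref{sd}), $g(p,\cdot)$ is concentrated on the alternatives $y\succeq_u x$. This proves (\ref{above}). Combining it with (\ref{sd}), we obtain
\begin{equation}\label{reverse}
\gamma(p')\ge\gamma(p)\qquad\mbox{if }p,p'\in K,\quad p'\le_u p\quad\mbox{and}\quad p'_u>0.
\end{equation}

Put $K_T=K\cap\Delta_T^\circ$. If two points of $K_T$ differ by a multiple of $e_u-e_v$, with $u,v\in T$, then (\ref{reverse}) applies once with $u$ and once with $v$, in opposite directions. So $\gamma$ has the same value at both points. The set $K_T$ is convex and open in $\Delta_T^\circ$, so any two of its points are joined within it by finitely many such moves. Therefore $\gamma$ is constant on $K_T$. Since $\Omega$ is dense in $\Delta_T^\circ$, the constant is $0$ or $1$.

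Call $T$ {\it adverse} if $K_T$ is nonempty and $\gamma=0$ on it. Adverse sets are contained in $D_x$. We need two facts about them.

First, {\it if $T'$ is adverse, $T\subseteq T'$ and $K_T$ is nonempty, then $T$ is adverse.} Take $p\in K_T$ and $u\in T$, and move a little mass from $u$ to each type in $T'\setminus T$. The new point $p'$ lies in $K_{T'}$, so (\ref{reverse}) gives $\gamma(p)\le\gamma(p')=0$.

Second, {\it every maximal adverse set $T$ equals $D(y,x)\cap D_x$ for some $y$ with $\tau_y=1$.} Take $p\in K_T\cap\Omega$ and let $y=F(p)$, so that $y\ne x$. By (\ref{above}), $T\subseteq D(y,x)$. Thus $p(y,x)=1$, and $p\in K$ forces $\tau_y=1$. If $v\in D_x\setminus T$, move a little mass to $v$. The new point $p'$ lies in $K_{T\cup\{v\}}$, so $\gamma(p')=1$ by the maximality of $T$. Since $p\le_v p'$, we get $x\succ_v y$, that is, $v\notin D(y,x)$.

Now define
$$\theta(y,x)=\begin{cases}\tau_y&\mbox{if }\tau_y<1,\\ 1&\mbox{if }\tau_y=1\mbox{ and }D(y,x)\cap D_x\mbox{ is adverse},\\ \infty&\mbox{otherwise.}\end{cases}$$
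Carrying out Steps 3 and 4 for every $x$ produces a table $\theta$.

\medskip
{\it Step 5: the table describes the limit.} Let $p$ be a point that is not a tie. Fix $x$, and keep the notation of Steps 3 and 4.

If $p\notin K$, then $p(y,x)>\tau_y=\theta(y,x)$ for some $y$. So $x$ is blocked, and $\gamma(p)=0$ by (\ref{out}). If $p\in K_T$, then $x$ is blocked exactly when $T\subseteq D(y,x)$ for some $y$ with $\theta(y,x)=1$. By the two facts of Step 4, this happens exactly when $T$ is adverse.

In all cases, $g(p,\{x\})$ is $0$ if $x$ is blocked and $1$ if it is not. These numbers add up to $1$ over $x\in A$, so exactly one alternative is unblocked. This is condition (a) of Definition \ref{table}. It also shows that $p\in\Omega$ and $F(p)=F_\theta(p)$. Condition (b) then follows from (\ref{sd}).

Finally, $p$ has a neighborhood in its open face that contains no tie and on which $F_\theta$ is constant. Choose $u\in\supp p$ and rational points $p^-\le_u p\le_u p^+$ in that neighborhood. Along the subsequence of Step 2, both $g_\ell(p^-,\cdot)$ and $g_\ell(p^+,\cdot)$ converge to the point mass at $F_\theta(p)$. By (\ref{sd}), so does $g_\ell(p,\cdot)$. \eproof

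\end{document}
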